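# The Maximal-Clique Graph Machine as an Exact Memory for Finite Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable states of Jagota's Hopfield-style network are the maximal cliques of a graph. Jagota transformed any \*-free regular expression into a graph that has a maximal clique for each string of the language. That graph may also have spurious maximal cliques, so in general the network is only a partial rejector. We give a polynomial-time transformation that leaves no spurious stable state, and under which the network descends from *every* cue to a *nearest* string of the language. The two-valued weights and the energy descent rule are unchanged. The transformation applies to all \*-free expressions and to nondeterministic automata restricted to a given length. There is one stable state per accepting run, so strings and stable states correspond 1-1 for unambiguous descriptions. We use repeated vertex names and hidden units, and prove that both are necessary. We also show that a polynomial-time 1-1 transformation for ambiguous expressions would reduce #W[2] to #W[1], and we disprove Jagota's concatenation conjecture.

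## 1 Introduction

A Hopfield network [1] serves as a content-addressable memory by descending from a cue to a local minimum of an energy function. Ideally, every stored pattern is stable, nothing else is stable, and the descent ends at a stored pattern closest to the cue.

Jagota [2, 3] introduced a variant whose stable states are the maximal cliques of a graph. In [3, Theorem 2] he obtained the first of these properties for finite regular languages: a \*-free expression $\alpha$ is transformed into a graph $G_\alpha$ in which each string has its own maximal clique. He obtained the second property for *fully-factored* expressions, which are concatenations of unions of symbols, and showed that it fails in general. He conjectured that it is preserved by concatenation. No guarantee of the third kind was given.

The later clique memories of Gripon and Berrou [4] also use one unit for each symbol and position, and can likewise have spurious cliques. They are compared with maximum-likelihood retrieval in [5], and duplicated units are used to reduce their errors in [6]. Hillar and Tran [7] and Chaudhuri and Fiete [8] obtain exponentially many robust memories for specially designed pattern families. Šíma and Wiedermann [9] study Hopfield networks as sequential acceptors of regular languages, where the strings are not the stable states. Bruck and Blaum [10] identify maximum-likelihood decoding with a *global* energy optimum, which descent need not find.

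We obtain all three properties at once, for every finite regular language, with a network of size polynomial in its description (Theorem 2). The language may have exponentially many strings. No assumption is made on their separation, on the number of errors in the cue, or on how the network breaks ties. We know of no earlier construction with these guarantees.

Several ingredients are standard: the position automaton [11], the Viterbi algorithm [12], and the correspondence between paths in a layered graph and maximal chains. Evaluating a circuit by deleting vertices of low degree is an idea of Anderson and Mayr [13]; see also Greenlaw [14]. The difficulty is that such a circuit has maximal cliques of its own, which would be spurious memories. Our main step absorbs these cliques into the stable states of genuine strings, while keeping those strings retrievable.

### Outline

Section 2 reviews the network and proves two properties of its descent. Section 3 defines exact storage and gives a small transformation without spurious states. Section 4 presents the full transformation and proves the main theorem. Section 5 gives negative results, which explain the form of that theorem. Section 6 concludes.

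## 2 Model

All graphs are simple and undirected unless stated otherwise. We write $|H|$ for the number of vertices of $H$, and $N[x]$ for the set consisting of $x$ and its neighbors.

The network storing $H$ has one binary unit per vertex. Adjacent units are joined with weight $1$, and non-adjacent units with weight $\rho<-2|H|-2$.

### Energy descent rule

We use the following facts from [2], restated in [3, Lemmas 1 and 2, Theorem 1, Section 3]. The stable states are exactly the maximal cliques of $H$. From any initial set $S$ of active vertices, steepest descent has two phases.

1. **OFF phase.** While $S$ is not a clique, a vertex of minimum degree in $H[S]$ is removed.
2. **ON phase.** While $S$ is not a maximal clique, a vertex adjacent to all of $S$ is added.

Any eligible vertex may be chosen at each step. There are at most $2|H|$ steps.

### Properties

Let $S_0$ be the initial state and $D$ a number. Consider the sets $K\subseteq S_0$ with $|N[x]\cap K|\ge D$ for all $x\in K$. Their union has the same property, and is called the *core at level $D$*. The next lemma is well known [15].

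**Lemma 1** *If the core is not a clique, then the OFF phase passes through it.*

**Proof:** Suppose the active set $S$ strictly contains the core. Then $S$ is not a clique, and some $x\in S$ has $|N[x]\cap S|<D$. Hence the next vertex removed lies outside the core. □

**Lemma 2** *Suppose the active set is partitioned into $S_1$ and a possibly empty $S_2$, with all edges present between them. Suppose $S_1$ induces a disjoint union of cliques, of which $B$ is strictly the largest. Then no vertex of $B$ is ever switched OFF.*

**Proof:** Let $x$ be the first vertex of $B$ to be removed. If another clique of $S_1$ still has an active vertex, that vertex has smaller degree than $x$, a contradiction. Otherwise $x$ is adjacent to every other active vertex. Since $x$ has minimum degree, the active set is a clique, again a contradiction. □

## 3 General Framework for Storing Languages

As in [3], strings are nonempty. A *name* is either a pair $(a,i)$, meaning symbol $a$ at position $i$, or a positive integer, meaning a length. The names of a string $w$ of length $\ell$ form the set

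$$C(w)=\{(w_1,1),\dots,(w_\ell,\ell),\ \ell\}.$$

The graph $G_\alpha$ has at most one vertex per name. We allow several vertices to have the same name, and we allow *hidden* vertices, which have none. A vertex set *spells* $w$ if its named vertices carry exactly the names in $C(w)$, each once.

**Definition 1** *A graph is* exact *for a language $L$ if every maximal clique spells a string of $L$, and every string of $L$ is spelled by a maximal clique. It is* 1-1 *for $L$ if, in addition, no string is spelled by two maximal cliques.*

A *cue* is any finite set $X$ of names. It determines the initial state as follows. A named vertex starts ON if and only if its name is in $X$. Each hidden vertex is wired in one of three fixed ways: it always starts ON, it starts ON iff $\nu\in X$, or it starts ON iff $\nu\notin X$, where $\nu$ is a single name. No unit is clamped, and the cue is not consulted again.

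**Definition 2** *A graph with such a wiring has* nearest-string recall *for $L$ if, for every cue $X$, every descent ends in a state spelling a string $w\in L$ that minimises $|X\triangle C(w)|$.*

When $X=C(x)$ and $|x|=|w|$, this distance is twice the Hamming distance between $x$ and $w$. A cue may also omit positions, or propose several symbols for one position.

### Descriptions and trellises

A *description* is a regular expression with $m$ symbol occurrences, or a nondeterministic automaton with $m$ transitions and no empty moves, together with a length bound $k$. Its language $L$, assumed nonempty, consists of the accepted strings of lengths $1$ to $k$. For a \*-free expression we take $k\le m$ to be the greatest string length, so that $L=L_\alpha$.

A *run* is a sequence of transitions accepting a string of $L$, or a sequence of symbol occurrences matching one. The description is *unambiguous* if each string has only one run. Deterministic automata and fully-factored expressions without repeated alternatives are examples.

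A *trellis* is a directed graph with layers $1,2,\dots$, in which every arc leads from a layer to the next. Vertices without successors are *terminals*. A *route* is a path from layer 1 to a terminal, and every vertex must lie on a route. Terminals in layer $\ell+1$ have the name $\ell$. Other vertices in layer $i$ have names $(a,i)$. Thus every route spells a string.

**Fact 1** *A description can be converted, in time polynomial in its size and $k$, into a trellis with at most $(m+1)k$ vertices whose routes correspond 1-1 to the runs and spell the same strings.*

Indeed, a sequence of at most $k$ items is a run precisely when its first item, its last item and each consecutive pair are permitted. For expressions this is the position automaton [11]. Take a vertex $(p,i)$ whenever $p$ is the $i$th item of some run, and one terminal for each length in $L$. Add the arc $(p,i)\to(p',i+1)$ if $p'$ may follow $p$, and the arc $(p,\ell)\to\ell$ if $p$ may come last.

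Call two trellis vertices *comparable* if there is a directed path from one to the other.

**Lemma 3** *The maximal sets of pairwise comparable vertices are exactly the routes.*

**Proof:** Sort such a set by layer, connect consecutive members by paths, and extend back to layer 1 and forward to a terminal. This gives a route containing the set. Conversely, the vertices of a route are pairwise comparable. No route strictly contains another, since a route meets every layer up to its terminal and cannot continue beyond it. □

Joining comparable vertices by edges therefore removes all spurious states.

**Theorem 1** *Every description has an exact graph with at most $(m+1)k$ vertices, none hidden, and with one maximal clique per run.*

**Example:** For $c.a.r\cup c.o.n\cup f.o.r$, the graph of [3] has a spurious clique spelling $cor$. The graph of Theorem 1 consists of three 4-cliques that share only the vertex named $3$.

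**Remark:** The order $mk$ cannot be lowered in general. The expression $(a\cup a.a)^r.(b_1\cup\dots\cup b_r)$, written out, has $m=4r$ and $k=2r+1$, and its strings use at least $r(r+1)$ names.

Theorem 1 does not say which stable state a cue reaches. We turn to that next.

## 4 Nearest-String Problem

Let $T$ be the trellis of Fact 1, and let $n$ be its number of vertices. Given a cue $X$, the *score* $s(\pi)$ of a path $\pi$ counts $+1$ for each vertex whose name is in $X$ and $-1$ for each other vertex. If a route $\pi$ spells $w$, then

$$|X\triangle C(w)|=|X|-s(\pi). \tag{1}$$

So the network must find a route of maximum score.

Our graph has three parts. A *grid* stores polynomially many reserved routes, with their prefixes as rows and their suffixes as columns. A *memory* stores the other routes, as in Theorem 1. A *controller* computes the best route in the memory, and each of its cliques lies inside a clique of the grid. If the memory contains an optimal route, everything except that route will be switched OFF. Otherwise the memory and controller will be switched OFF, and the grid will select its best row and column.

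### Blocks

Let $\pi_1,\dots,\pi_P$ be paths in $T$, and let $A\ge0$ be an integer. The *block* of $\pi_i$ is a clique consisting of:

- for each vertex of $\pi_i$, one vertex with its name and $2P-1$ hidden vertices that start ON iff that name is in $X$;
- a further $A+P(k+1-|\pi_i|)+i$ hidden vertices that always start ON.

Here $|\pi_i|\le k+1$ counts vertices. A block has at most $A+P(2k+3)$ vertices, and the number that start ON is

$$A+P\bigl(k+1+s(\pi_i)\bigr)+i. \tag{2}$$

These $P$ numbers are distinct, and the largest belongs to a path of maximum score in the list.

### Reserved routes

A *head* of a vertex $q$ is a path from layer 1 to $q$. A *tail* of $q$ is the part of a route through $q$ that comes after $q$. Any head followed by any tail is a route.

**Lemma 4** *Let $M\ge2$, and suppose $T$ has more than $n^2M^2$ routes. In time polynomial in $n$ and $M$ we can find*

1. *distinct heads $\pi_1,\dots,\pi_M$ and distinct tails $\pi'_1,\dots,\pi'_M$ of one vertex;*
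2. *a nonempty trellis $T'$ with at most $3n$ vertices whose routes correspond 1-1, with names preserved, to the routes of $T$ other than the $M^2$* reserved *routes $\pi_i\pi'_j$.*

**Proof:** Suppose every vertex with more than $M$ heads has fewer than $M$ tails. At most $nM$ routes end at a terminal with at most $M$ heads. Any other route has a first vertex $q$ with more than $M$ heads, preceded by some vertex $p$. It is determined by the arc $(p,q)$, a head of $p$ and a tail of $q$. The number of routes is then at most $nM+n(n-1)M^2\le n^2M^2$, a contradiction.

So some vertex $q$, in layer $d$ say, has more than $M$ heads and at least $M$ tails. We find it by counting paths. Order the vertices of $T$ and list the lexicographically first $M$ heads and first $M$ tails. A head is left over, so some route is unreserved.

Give each initial segment of a route a mark from $\{<,=,>\}$.

- A segment with at most $d$ vertices is marked by comparison with the equally long initial segment of $\pi_M$.
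- A longer segment is marked $>$ if its first $d$ vertices are not one of $\pi_1,\dots,\pi_M$. Otherwise it is marked by comparing its remaining vertices with $\pi'_M$ at the first difference, and is marked $=$ if there is none.

When a segment is extended, the new mark depends only on its last vertex, its old mark and the new vertex. A route is reserved iff it ends beyond layer $d$ with a mark other than $>$.

Let $T'$ consist of the pairs (last vertex, mark) that arise along unreserved routes, with arcs given by this update rule. These pairs can be found by forward and backward search. Each route has a unique sequence of marks, and its last pair determines whether it is reserved. This gives the required correspondence. □

### Transformation

**Step 1: Parameters.** Steps 2 and 3 will turn $T$, and any trellis $T'$ with at most $3n$ vertices, into a graph $\Gamma$ whose size is bounded by a polynomial in $n$ alone. We may therefore fix in advance an integer $t\ge10$, polynomial in $n$, that bounds both the number of nodes and the number of edges of $\Gamma$. Put

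$$\Delta=4t,\qquad M=20t^3,\qquad A=2M^2(2k+3)+t+1.$$

If $T$ has at most $n^2M^2$ routes, let $H$ be the disjoint union of the blocks of all its routes, and stop. Otherwise apply Lemma 4 and continue.

**Step 2: The circuit.** Dynamic programming over the layers [12] computes the maximum scores in $T$ and $T'$. It also selects a route $\pi^*$ of maximum score in $T'$, breaking ties by a fixed rule. Express this computation as a Boolean circuit of size polynomial in $n$, with the following output gates:

- $z$, which is true iff the maximum scores in $T$ and $T'$ are equal;
- $g_v$ for each vertex $v$ of $T'$, which is true iff $v$ lies on $\pi^*$.

By De Morgan's laws, we may assume that each gate is a binary AND, a binary OR, or a literal "$\nu\in X$" or "$\nu\notin X$".

Introduce two *anchors*, and a *handle* for each vertex of $T'$. We describe the circuit by *rules*. A rule has a set of premises, which are gates, a conclusion, and possibly a literal as its *guard*. An absent guard counts as true.

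| Conclusion | Rules |
|---|---|
| literal gate | one rule with no premises, guarded by the literal |
| AND gate | one rule with both inputs as premises |
| OR gate | one rule for each input, with that input as premise |
| handle of $v$ | one rule with premise $g_v$ |
| anchor | one rule with no premises |

Finally, add $z$ to the premises of every rule whose conclusion is not $z$. Each rule now has at most three premises, and its conclusion is not among them.

**Step 3: The graph $\Gamma$.** We call its vertices *nodes*, to distinguish them from those of $H$.

The *control nodes* are the gates, together with two nodes $\tau^-,\tau^+$ for each rule $\tau$. The *control edges* join each premise of $\tau$ to $\tau^-$, join $\tau^-$ to $\tau^+$, and join $\tau^+$ to the conclusion of $\tau$.

The *memory nodes* are the anchors, the handles, and one *display* node for each vertex of $T'$. Two memory nodes are adjacent unless they belong to distinct, incomparable vertices of $T'$. In particular, each anchor is adjacent to all other memory nodes.

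Give the nodes the following *masses*, and write $\omega(U)$ for the total mass of a set $U$:

$$\omega(u)=\begin{cases}\Delta&\text{for gates and nodes }\tau^-,\\ t\Delta&\text{for nodes }\tau^+,\\ M/2-2&\text{for anchors},\\ 0&\text{for handles and displays.}\end{cases}$$

Every positive mass is at least $\Delta$. The control nodes have total mass at most $4t^3$.

The *demand* of a gate is $\theta(u)=(t+1)\Delta$. The demand of a rule node is $\theta(u)=\omega(N_\Gamma[u])$. Since $\Delta\le\theta(u)\le M/2+(t+4)\Delta$, the number

$$J(u)=M+2t-\theta(u) \tag{3}$$

satisfies $t\le J(u)\le M$ for every control node $u$.

**Step 4: The grid.** Add *rows* $r_1,\dots,r_M$ and *columns* $c_1,\dots,c_M$, together called *lines*. Every row is adjacent to every column. No two rows are adjacent, and no two columns are adjacent.

Row $r_i$ is joined to the set $Q_i$ of the two ends of the $i$th control edge. If there are fewer than $i$ control edges, then $Q_i=\emptyset$ and the row is *free*. At most $t$ rows are not free.

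List the handles and anchors in any order. Column $c_j$ is joined to the set $R_j$ consisting of all control nodes $u$ with $j\le J(u)$, and the $j$th member of this list if there is one.

Each memory node is thus adjacent to at most one row and one column. Each line or control node is adjacent to at most one memory node.

**Step 5: The graph $H$.** Replace each node and line by a clique as follows, and replace each edge by all edges between the corresponding cliques.

- A node $u$ of positive mass becomes $A\omega(u)$ hidden vertices. If $u=\tau^+$, they start ON iff the guard of $\tau$ is true. Otherwise they always start ON.
- A handle becomes one hidden vertex that always starts ON.
- The display of $v$ becomes one vertex with the name of $v$.
- The rows become the blocks of $\pi_1,\dots,\pi_M$, and the columns become the blocks of $\pi'_1,\dots,\pi'_M$.

All parameters are polynomial in $n$ and $k$, and so is the time taken. Lemmas 5 to 7 concern the case in which Steps 2 to 5 are carried out.

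### Stable states

**Lemma 5** *The maximal cliques of $H$ correspond 1-1 to the routes of $T$, and spell the same strings.*

**Proof:** Replacing nodes by nonempty cliques preserves the maximal cliques, so we work in the graph of Step 4.

By Lemma 3, the maximal cliques among the memory nodes consist of both anchors and the handles and displays of one route of $T'$. They are maximal in the whole graph, because no line or control node is adjacent to both anchors. They account for the unreserved routes.

Every control edge has a rule node as an end, and the $\Gamma$-neighbors of a rule node are pairwise non-adjacent. So no control edge lies in a triangle of $\Gamma$. Also, every control node, handle and anchor lies on a control edge. Hence any clique of $\Gamma$ containing a control node lies in some $Q_i$, and can be extended by $r_i$. Every remaining maximal clique therefore contains a line.

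A clique with a row $r_i$ and no column lies in $\{r_i\}\cup Q_i$. Each of the first $t$ columns is adjacent to all control nodes, and each handle or anchor is adjacent to one of these columns. So $Q_i\subseteq R_j$ for some $j$, and the clique can be extended by $c_j$.

A clique with a column $c_j$ and no row consists of $c_j$ and a clique of $\Gamma$ inside $R_j$. The latter contains a control node, or is a single handle or anchor, or is empty. In each case it lies in some $Q_i$, so the clique can be extended by $r_i$.

The remaining maximal cliques are thus exactly

$$\{r_i,c_j\}\cup(Q_i\cap R_j),\qquad 1\le i,j\le M. \tag{4}$$

No $Q_i$ contains a display. The named vertices of (4) are therefore those of its two blocks, and they spell the string of the reserved route $\pi_i\pi'_j$. □

### Dynamics

Fix a cue. The *load* of a vertex $x$ in a set $S$ is $|N[x]\cap S|/A$. The OFF phase always removes a vertex of minimum load in the active set.

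In each line, designate $A$ vertices that always start ON. Call all other line vertices, and all handles and displays, *minor*. There are at most $2M^2(2k+3)+t<A$ minor vertices, so together they contribute less than $1$ to any load. Apart from them, a complete line contributes $1$ and a complete node $u$ contributes $\omega(u)$.

Let $K$ be the core at level $MA$, that is, the largest subset of the initial state in which all loads are at least $M$. Let $W$ be the clique formed by the vertices of both anchors and the handles of $\pi^*$.

**Lemma 6** *$K$ contains all initially active line vertices. Moreover:*

1. *If $z$ is false, then $K$ contains nothing else.*
2. *If $z$ is true, then $K$ contains the vertices of $z$, and its memory vertices are exactly $W$. Every non-line vertex of $K$ has load at least $M+2t$ in $K$, even when rows are not counted.*

**Proof:** Among the active line vertices alone, every load is at least $M+1$. So these vertices lie in $K$.

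Let $U$ be the set of nodes of $\Gamma$ that have a vertex in $K$. A control node $u\in U$ is adjacent to $J(u)$ columns and at most $t$ rows. Hence

$$M<\omega(N_\Gamma[u]\cap U)+J(u)+t+1,$$

and (3) gives

$$\omega(N_\Gamma[u]\cap U)>\theta(u)-3t-1\ge\theta(u)-\Delta. \tag{5}$$

We make three observations.

(a) If a rule node is in $U$, then by (5) so are all its $\Gamma$-neighbors of positive mass.

(b) If a gate is in $U$, then so is $\tau^+$ for some rule $\tau$ concluding it. Otherwise the left side of (5) would be at most $t\Delta=\theta(u)-\Delta$.

(c) A memory vertex receives load less than $(M-4)+2+1<M$ from anchors, lines and minor vertices. So no display is in $U$, and a handle or anchor is in $U$ only if the node $\tau^+$ of its rule is.

If $\tau^+\in U$, then its vertices started ON, so the guard of $\tau$ is true. By (a), $\tau^-$ and all premises of $\tau$ are then in $U$. Using (b) and induction along the circuit, every gate in $U$ is true. The added premise $z$ is simply ignored in this induction.

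*Part 1.* If $z$ is false, then $z\notin U$. Every rule has $z$ as a premise or conclusion, so by (a) no rule node is in $U$. By (b) and (c), $U$ is empty.

*Part 2.* Suppose $z$ is true. Let $U'$ consist of the true gates, both nodes of every rule whose guard and premises are true, the anchors, and the handles of $\pi^*$. We have shown that $U\subseteq U'$.

All vertices of the nodes in $U'$ start ON. A rule node in $U'$ has all its $\Gamma$-neighbors in $U'$. A gate, handle or anchor in $U'$ has a neighbor $\tau^+$ in $U'$. Count only the load coming from $U'$ and the active column vertices. A vertex of a control node $u\in U'$ receives at least $\theta(u)+J(u)=M+2t$. A vertex of $W$ receives at least $M-4+t\Delta\ge M+2t$. So all vertices of $U'$ lie in $K$, and Part 2 follows. □

Since $K$ meets two different rows, it is not a clique. By Lemma 1, every descent passes through $K$.

**Lemma 7** *If $z$ is true, then no vertex of $W$ is ever switched OFF.*

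**Proof:** Consider an active set $S\subseteq K$ in the OFF phase. Let $b$ be the number of column vertices removed since the state was $K$.

*Claim:* If $S\setminus W$ is nonempty, then the minimum load in $S$ is less than

$$\max\{M+2-b/A,\ M-4\}.$$

A vertex of a free row is adjacent only to its own row and to the columns. If $S$ contains such a vertex, its load is less than $M+2-b/A$.

Otherwise choose $x\in S\setminus W$, taking a column vertex if possible. By Lemma 6, $x$ is a line or control vertex. The set $N[x]\cap S$ meets at most one column, at most $t$ rows and at most one anchor. Allowing also for all control and minor vertices, the load of $x$ is less than

$$1+t+M/2+4t^3+1\le M-4.$$

This proves the claim.

As long as $b\le6A$, only line vertices are removed. Indeed, suppose this has held so far. Then the vertices of $z$ are still active, so by the claim the minimum load is less than $M+2$. By Lemma 6, every non-line vertex has load at least $M+2t-6>M+2$. So the next vertex removed is also a line vertex.

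Now suppose $b>6A$ and $W\subseteq S$. Every vertex of $W$ has load at least $M-4$, from the anchors alone. If $S\ne W$, the claim shows that the minimum load is less than $M-4$, so no vertex of $W$ is removed at this step. If $S=W$, then $S$ is a clique and the OFF phase is over. □

We can now prove the main theorem.

**Theorem 2** *From any description of a language $L$ we can construct, in time polynomial in its size and $k$, a graph $H$ and a wiring with the following properties.*

1. *$H$ is exact for $L$, so the network has no spurious stable state.*
2. *There is exactly one stable state per run. In particular, $H$ is 1-1 for $L$ if the description is unambiguous.*
3. *$H$ has nearest-string recall for $L$. The final state depends only on the cue, and not on how ties are broken.*

*For a \*-free expression $\alpha$, the time is polynomial in the length of $\alpha$.*

**Proof:** Suppose the transformation stops in Step 1. Then the maximal cliques are the blocks, one per route. By (2) and Lemma 2, the block with the most active vertices survives, and the ON phase completes it. Its route has maximum score, so (1) gives Part 3.

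Otherwise, Parts 1 and 2 follow from Lemma 5 and Fact 1. For Part 3 there are two cases.

If $z$ is true, then $\pi^*$ has maximum score among all routes of $T$. By Lemma 7, the final state contains $W$. The only maximal clique containing $W$ is the one belonging to $\pi^*$.

If $z$ is false, then every route of maximum score is reserved. By Lemma 6, the descent reaches the state consisting of the initially active line vertices. Apply Lemma 2 once to the rows and once to the columns. The row $r_i$ and the column $c_j$ with the most active vertices both survive, so the final state is the clique (4). By (2), $\pi_i$ and $\pi'_j$ have maximum score in their respective lists. Scores add along a path, so $\pi_i\pi'_j$ has maximum score among the reserved routes, and hence among all routes.

In both cases the final state is determined by the cue, and by (1) it spells a nearest string. □

**Corollary 1** *For every \*-free expression $\alpha$, the network is a total acceptor: $x\in L_\alpha$ if and only if the state reached from the cue $C(x)$ spells $x$. If $x$ and all strings of $L_\alpha$ have the same length, that state spells a string of $L_\alpha$ at minimum Hamming distance from $x$.*

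**Proof:** The distance $|C(x)\triangle C(w)|$ is zero only for $w=x$, and is twice the Hamming distance when $|w|=|x|$. □

## 5 Limits of the Transformation

Theorem 2 departs from [3] in three ways. It repeats names, it uses hidden vertices, and it gives a string with several runs several stable states. We consider these in turn, and then ask whether richer expressions could be handled.

### Repeated names

Conjecture 1 of [3] asserts that if $G_\alpha$ and $G_\beta$ are 1-1 for their languages, then so is $G_{\alpha.\beta}$.

**Negative Result 1** *The conjecture is false. Moreover, there is a language of four strings for which every exact graph repeats a name.*

**Example:** Let $\alpha=a\cup b.b$ and $\beta=b\cup a.a$. Each of $G_\alpha$ and $G_\beta$ is the disjoint union of an edge and a triangle, and is 1-1. We have

$$L_{\alpha.\beta}=\{ab,\ aaa,\ bbb,\ bbaa\}.$$

Take any graph without repeated names in which these strings are spelled by cliques, such as $G_{\alpha.\beta}$. The first three strings make the vertices $(a,1)$, $(b,2)$ and $3$ pairwise adjacent. A maximal clique containing this triangle is spurious, since no string of length 3 in the language begins with $ab$.

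### Hidden vertices

The language $\{a,b\}^k\cup\{c^k\}$ has an unambiguous expression with $3k$ symbol occurrences.

**Negative Result 2** *Let $k\ge2$. If $H$ has no hidden vertices, is 1-1 for this language and has nearest-string recall, then $|H|\ge2^k/k^2$.*

**Proof:** Every maximal clique has $k+1$ vertices. Let $Q$ be the one spelling $c^k$. A vertex named $(c,i)$ lies in no other maximal clique, so it has degree $k$. Use the cue

$$X=C(c^k)\cup\{(a,i),(b,i):i<k\},$$

whose only nearest string is $c^k$. Let $F$ be the subgraph induced by the vertices named $(a,i)$ or $(b,i)$ with $i<k$. They all start ON.

Suppose $F$ has a nonempty subgraph of minimum degree greater than $k$. Then the core at level $k+2$ is nonempty, is not a clique, and has no vertex named $(c,i)$. By Lemma 1, the OFF phase ends at a nonempty clique $S$ inside this core. If $S\subseteq Q$, then $S$ is just the length vertex of $Q$, which has degree greater than $k$ and so lies in another maximal clique. Thus in every case the ON phase can end at a clique other than $Q$, contradicting recall.

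Hence the vertices of $F$ can be ordered so that each has at most $k$ later neighbors. So $F$ has at most $|H|\binom{k}{k-2}$ cliques of size $k-1$. It has at least $2^{k-1}$, one for each prefix in $\{a,b\}^{k-1}$. The bound follows. □

### Ambiguous expressions

Flum and Grohe [16] proved that, with parameter $k$, counting cliques of size $k$ is #W[1]-complete and counting dominating sets of size $k$ is #W[2]-complete. The second problem is not believed to reduce to the first. Our next result is an obstacle only under that assumption.

**Negative Result 3** *Suppose a polynomial-time algorithm transforms every \*-free expression into a 1-1 graph, with hidden vertices allowed. Then counting dominating sets of size $k$ has a fixed-parameter Turing reduction to counting cliques of a given size.*

**Proof:** Let $F$ be a graph, which we may assume is not complete, and use its vertex set as the alphabet $\Sigma$. For $1\le j\le k$, the language

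$$L_j=\bigcup_{u\in\Sigma}\bigl(\Sigma\setminus N_F[u]\bigr)^j$$

has a \*-free expression with at most $j|\Sigma|^2$ symbol occurrences. It consists of the $j$-tuples whose entries do not dominate $F$.

In a 1-1 graph for $L_j$, a clique of $j+1$ named vertices is the whole named part of a maximal clique. These cliques therefore correspond 1-1 to the strings. Deleting the hidden vertices and counting cliques of size $j+1$ gives $|L_j|$.

Let $D_i$ be the number of dominating sets of size $i$, and let $\operatorname{surj}(j,i)$ be the number of surjections from a $j$-set onto an $i$-set. Then

$$|\Sigma|^j-|L_j|=\sum_{i=1}^{j}\operatorname{surj}(j,i)\,D_i.$$

This triangular system determines $D_k$. □

### Complements

**Negative Result 4** *For infinitely many $k$, there is a \*-free expression $\alpha$ with $O(k^2)$ symbol occurrences such that every exact graph for $\{0,1\}^k\setminus L_\alpha$ has $2^{\Omega(\sqrt{k})}$ vertices.*

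**Proof:** By Gallager [17], there is a constant $\delta>0$ such that, for infinitely many $k$, some code $L\subseteq\{0,1\}^k$ has at least $2^{\delta k}$ words, has minimum distance at least $\delta k$, and is defined by at most $k$ parity checks of bounded size. Let $\alpha$ be the union, over all checks and all assignments violating them, of the fully-factored expression for the strings extending that assignment. Then $\alpha$ has $O(k^2)$ symbol occurrences and $L=\{0,1\}^k\setminus L_\alpha$.

Let $H$ be exact for $L$. Call a vertex with a name $(a,i)$ a *letter vertex*. Fix $w\in L$, and let $Q$ be the $k$ letter vertices of a maximal clique spelling $w$.

Consider a letter vertex $v$ whose name is not in $C(w)$. Together with its neighbors in $Q$, it extends to a maximal clique spelling a different codeword. So $v$ has at least $\delta k$ non-neighbors in $Q$.

We use a standard sampling argument. Choose $r=\lceil\delta^{-1}\ln|H|\rceil$ vertices of $Q$ independently and uniformly. Each such $v$ is adjacent to all of them with probability at most $e^{-\delta r}\le1/|H|$. There are fewer than $|H|$ such vertices $v$, so for some sample none is adjacent to all of it.

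That sample and its common letter neighbors carry exactly the names $(w_i,i)$, so the sample determines $w$. Hence $2^{\delta k}\le|H|^r$, which gives $\ln|H|=\Omega(\sqrt{k})$. □

## 6 Conclusion

The transformation of [3] guarantees that every string of a finite regular language is stable. Theorem 2 guarantees that no other pattern is stable and that every cue is carried to a nearest string, in a network of polynomial size with the same two weights and the same descent rule. Every finite language thus has a 1-1 memory with nearest-string recall, of size polynomial in its smallest unambiguous automaton.

Two questions remain open. The polynomial in Theorem 2 has high degree, and we do not know whether nearest-string recall is possible at a size close to the $O(mk)$ of Theorem 1. Also, our obstacle to a 1-1 correspondence for ambiguous expressions is conditional and concerns construction time. We have no unconditional superpolynomial lower bound on the size of such graphs.
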